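\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{Lemma}{Lemma}
\newtheorem{Theorem}[Lemma]{Theorem}
\newtheorem{Definition}{Definition}
\newcommand{\ind}{\mathbf{1}}
\numberwithin{equation}{section}

\begin{document}

\title{The value of location information in multidetector networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Randomly placed detectors are polled, one per time slot, until one of them detects a source. Ganesan (2017) showed that for schemes that ignore the detector locations, the best expected detection time is \(1/p\), where \(p\) is the average detection probability. We determine how far partial knowledge of the locations can improve this, for a uniformly distributed source and a translation invariant sensing profile on the unit torus.

Suppose the scheme can tell \(L\) zones of detectors apart, and \(Lp<1\). We prove that its expected detection time is at least
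\[\frac1p-(L-1)+\binom L2p.\]
The bound is attained for a suitable profile whenever \(1/p\) is an integer, and for \(L\ge2\) we characterize the profiles that attain it by a weak tiling condition. When the detection probabilities are at most \(a\), we find the optimal saving per zone in the regime \(Lp\to0\). Finally, we show that a scheme that knows every location but has only \(M<1/p\) memory states saves at most \(2(M-1)\) slots, which is sharp up to a constant factor.

\vspace{0.1in}\noindent\textbf{Key words:} detection capacity, side information, finite memory search, weak tiling.
\end{abstract}

\section{Introduction}

\subsection*{Model Description}
Let \(S=[-\frac12,\frac12]^2\), with opposite sides identified. The detector locations \(\omega=(\omega_1,\ldots,\omega_n)\) and the source location \(s\) are independent and uniform in \(S\). A \emph{profile} is a Borel function \(f:S\to[0,1]\) with
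\[p=p_{av}:=\int_Sf\in(0,1).\]
Given the locations, each poll of detector \(i\) succeeds with probability \(f(s-\omega_i)\), independently of all other polls. A \emph{scheme} is a random map \(\Pi:\{1,\ldots,r\}\to\{1,\ldots,n\}\), and it polls detector \(\Pi(t)\) in slot \(t\). We write \(T_{det}\) for the first slot with a success, and put \(T_{det}=\infty\) if there is none.

For each \(s\), the detection probabilities are independent and identically distributed with mean \(p\). When \(f\) takes finitely many values, all in \((0,1)\), and \(\Pi\) is independent of the locations, this is the model of Ganesan (2017), who proved that the detection capacity is \(1/p\). Independence is imposed there on the ground that the source location is unknown. A scheme may nevertheless know something about its own detectors, and we ask what that knowledge is worth.

\subsubsection*{Location information}
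Fix disjoint Borel sets \(Z_1,\ldots,Z_L\subseteq S\) of positive area, called \emph{zones}. They may have any shape and need not cover \(S\). A detector has label \(\ell\) if it lies in \(Z_\ell\), and label \(0\) if it lies in no zone.

An \emph{\(L\)-zone scheme} consists of a choice of zones and a scheme \(\Pi\) that polls only detectors with nonzero label, and whose conditional law given \((\omega,s)\) depends only on the labels. (If all labels are \(0\), then \(T_{det}=\infty\).) The schemes of Ganesan (2017) are those with \(L=1\) and \(Z_1=S\). A scheme that is given a \(b\)-bit quantization of each location uses at most \(2^b\) zones.

\subsection*{Detection Capacity}
\begin{Definition}
A number \(x\) is \emph{achievable with \(L\) zones} if there are \(L\)-zone schemes, one for each \(n\), of lengths \(r(n)\to\infty\), such that for every \(\epsilon>0\) the probability that \(\omega\) satisfies
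\begin{equation}\label{ach}
\mathbb P(T_{det}<\infty\mid\omega)>1-\epsilon,\qquad
\mathbb E\big(T_{det}\ind(T_{det}<\infty)\mid\omega\big)<x+\epsilon
\end{equation}
tends to one as \(n\to\infty\). The capacity \(T_{cap}(f,L)\) is the infimum of all such \(x\).
\end{Definition}

For integers \(k\ge0\) and \(1\le L<1/p\), put
\begin{equation}\label{wdef}
w_k(L)=\prod_{j=1}^k\left(1-\frac{p}{1-(\min(j,L)-1)p}\right).
\end{equation}
Our main result is the following.

\begin{Theorem}\label{main}
Let \(f\) be a profile and let \(Lp<1\).

\((a)\) Every \(L\)-zone scheme, for every \(n\) and \(r\), satisfies \(\mathbb P(T_{det}>k)\ge w_k(L)\) for all \(k\). Moreover,
\begin{equation}\label{mainbd}
T_{cap}(f,L)\ge\frac1p-(L-1)+\binom L2p.
\end{equation}

\((b)\) Let \(L\ge2\). Equality holds in (\ref{mainbd}) if and only if \(f=\ind_K\) almost everywhere for a Borel set \(K\), and there are points \(z_1,\ldots,z_{L-1}\) and a finite positive measure \(\mu\) on \(S\) such that
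\begin{equation}\label{tile}
\sum_{j=1}^{L-1}\ind_{K+z_j}+\ind_K*\mu=1\quad\text{almost everywhere.}
\end{equation}

\((c)\) If \(1/p\) is an integer, equality holds for the indicator of any rectangle of area \(p\) whose translates tile \(S\). The right side of (\ref{mainbd}) is then also the infimum of \(T_{cap}(f,L)\) over profiles of mean \(p\) that take two values, both in \((0,1)\).
\end{Theorem}

For \(L=1\), the zone \(Z_1=S\) attains (\ref{mainbd}) for every profile, and we recover the capacity \(1/p\). At the other end, the union bound gives \(T_{cap}(f,L)\ge\frac12(1+1/p)\) for all \(L\), and this is the value of the right side of (\ref{mainbd}) at \(L=1/p\). In particular, \(b\) bits per detector save at most \(2^b-1\) slots, however small \(p\) is and however the bits are chosen.

For \(L=2\), condition (\ref{tile}) says that \(K\) \emph{weakly tiles} its complement. This notion was introduced by Lev and Matolcsi (2022) in their proof of Fuglede's conjecture for convex bodies. Kolountzakis, Lev and Matolcsi (2023) proved that if a convex body \(K\subset\mathbb R^d\) satisfies \(\ind_K*\mu=\ind_{K^c}\) almost everywhere for a positive locally finite measure \(\mu\), then \(K\) tiles \(\mathbb R^d\) by translations. Their theorem applies once we lift (\ref{tile}) periodically to the plane and remove one translate of \(K\). Thus, among convex sensing regions in the interior of \(S\), only parallelograms and centrally symmetric hexagons can attain (\ref{mainbd}) with \(L\ge2\). Discs never do.

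The extremal profiles have detectors that never miss a source in range. For unreliable detectors, the value of a zone is given by the function
\begin{equation}\label{cdef}
c(u)=\frac{u+(1-u)\log(1-u)}{u^2}=\sum_{j\ge0}\frac{u^j}{(j+1)(j+2)},\qquad0\le u\le1,
\end{equation}
which is convex and increases from \(c(0)=\frac12\) to \(c(1)=1\).

\begin{Theorem}\label{weak}
Let \(0<a\le1\).

\((a)\) If \(f\le a\), then for every \(L\),
\[T_{cap}(f,L)\ge\frac1p-(L-1)c(a)-Lp.\]

\((b)\) Let \(f=a\ind_K\), where \(N\) translates of the rectangle \(K\) tile \(S\). If \(a\) is fixed, \(N\to\infty\) and \(2\le L=o(N)\), then
\[\frac1p-T_{cap}(f,L)=(1+o(1))(L-1)c(a).\]

\((c)\) If \(f\) vanishes at distance greater than \(\rho\) from the origin, then for every \(L\),
\[T_{cap}(f,L)\le\frac1p-\frac{L-1}2+3\rho L^2.\]
\end{Theorem}

So for fixed \(L\) and in the limit of short range, each zone after the first is worth between \(\frac12\) and \(c(a)\) slots on average, whatever the shape of the profile.

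Our last result allows full knowledge of the locations and restricts the memory instead. Fix a configuration \(\omega\). An \emph{\(M\)-state scheme} has an initial law \(\alpha\) on \(\{1,\ldots,M\}\). When in state \(i\), it polls detector \(d\) and moves to state \(j\) with probability \(\varphi_i(d,j)\). It runs forever and has no separate clock. Both \(\alpha\) and \(\varphi\) may depend on \(\omega\) in any way. Since the next state can depend on the detector just polled, such a scheme can use \(M^2\) different polling laws. Its saving is nevertheless at most linear in \(M\).

\begin{Theorem}\label{mem}
Let \(Mp<1\) and put \(A=1-(M-1)p\). For every profile of mean \(p\), every fixed configuration and every \(M\)-state scheme, with \(s\) uniform,
\begin{equation}\label{membd}
\mathbb ET_{det}\ge\frac{A^2}p\ge\frac1p-2(M-1),\qquad
\limsup_{k\to\infty}\mathbb P(T_{det}>k)^{1/k}\ge1-\frac pA.
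\end{equation}
If \(1/p\) is an integer, there are a profile, a configuration and an \(M\)-state scheme for which the bound on the decay rate is an equality and \(\mathbb ET_{det}=\frac1p-(M-1)+\binom M2p\).
\end{Theorem}

We do not determine the best constant in the bound on the mean. In particular, we do not know whether (\ref{mainbd}), with \(M\) in place of \(L\), holds for all \(M\)-state schemes.

The two endpoints of Theorem~\ref{main} are the classical comparison between random and exhaustive search; see Koopman (1956). For a given collection of disjoint boxes, the optimal order of search is given by Blackwell's rule, reported in Matula (1964), which we use in the proof of Theorem~\ref{weak}\((b)\). Clarkson, Lin and Glazebrook (2023) study the corresponding search game. In our lower bounds the zones are chosen by the scheme, and the regions that they sense may overlap arbitrarily. Related questions arise in guessing. Salamatian et al.\ (2019) study guessers without memory, and Merhav (2020) studies finite state guessers on the exponential scale. We are not aware of earlier sharp bounds in terms of the number of zones or states.

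Section~\ref{prelim} expresses the capacity as a minimum and establishes two inequalities. Sections~\ref{pf1}, \ref{pf2} and~\ref{pf3} contain the proofs of the three theorems.

\section{Preliminary estimates}\label{prelim}

\subsection*{A formula for the capacity}
A \emph{plan} is a pair \((\nu,\sigma)\), where \(\nu=(\nu_1,\ldots,\nu_L)\) consists of probability measures on \(S\) and \(\sigma(1),\sigma(2),\ldots\) is a sequence in \(\{1,\ldots,L\}\). For a plan, define
\[g_\ell(s)=(f*\nu_\ell)(s)=\int f(s-z)\,\nu_\ell(dz),\]
\[u_k=\int_S\prod_{t=1}^k\big(1-g_{\sigma(t)}(s)\big)\,ds,\qquad V=\sum_{k\ge0}u_k.\]
Each \(g_\ell\) takes values in \([0,1]\) and has integral \(p\). If slot \(t\) uses a location drawn independently from \(\nu_{\sigma(t)}\), then \(u_k\) is the probability of no success in \(k\) slots, and \(V\) is the expected detection time.

\begin{Lemma}\label{red}
The minimum of \(V\) over all plans is attained and equals \(T_{cap}(f,L)\). Also, every \(L\)-zone scheme satisfies \(\mathbb P(T_{det}>k)\ge\min u_k\), with the minimum taken over all plans.
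\end{Lemma}

\noindent\emph{Proof of Lemma~\ref{red}}: Give measures the weak topology and sequences the product topology, so that the set of plans is compact and metrizable. The map \(\nu_\ell\mapsto f*\nu_\ell\) is continuous into \(L^1(S)\). For continuous \(f\) this is bounded convergence, and the general case follows from \(\|(f-f')*\nu_\ell\|_1\le\|f-f'\|_1\). Hence each \(u_k\) is continuous, and so is \(V_J=\sum_{k<J}u_k\).

Let \(V^*=\lim_J\min V_J\). Taking every \(\nu_\ell\) uniform shows that \(V^*\le1/p\). The sets \(\{V_J\le V^*\}\) are nonempty, compact and decreasing in \(J\). A plan in their intersection has \(V=V^*\), and so \(\min V=V^*\).

Consider an \(L\)-zone scheme, and condition on the labels and on \(\Pi\). We may assume that some label is nonzero. The locations are still independent, and a detector with label \(\ell\) has the uniform law \(\nu_\ell\) on \(Z_\ell\). If it is polled \(m\) times, then given \(s\) all these polls fail with probability
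\[\int(1-f(s-z))^m\,\nu_\ell(dz)\ge(1-g_\ell(s))^m.\]
This use of Jensen's inequality is as in Ganesan (2017). Let \(\sigma(t)\) be the label of \(\Pi(t)\), and extend \(\sigma\) arbitrarily beyond \(r\). The conditional probability of \(\{T_{det}>k\}\) is then at least \(u_k(\nu,\sigma)\) for every \(k\). This proves the second assertion, and it also gives \(\mathbb E\min(T_{det},J)\ge\min V_J\).

If \(x\) is achievable, then (\ref{ach}) gives \(\mathbb E\min(T_{det},J)\le x+\epsilon+2J\epsilon\) for all large \(n\). Letting \(\epsilon\to0\) and then \(J\to\infty\), we get \(x\ge V^*\).

It remains to show that \(V^*\) is achievable. Fix \(\epsilon>0\), take a minimizing plan, and choose \(J>1/\epsilon\) with \(u_J<\epsilon\). Approximate the \(\nu_\ell\) by finitely supported measures with disjoint supports, and replace the atoms by small discs with areas proportional to their masses. By continuity, we obtain disjoint zones whose uniform laws satisfy
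\begin{equation}\label{strict}
u_J<\epsilon,\qquad V_J<V^*+\epsilon.
\end{equation}
Take \(r=J\), and in slot \(t\) poll an independently and uniformly chosen detector of zone \(\sigma(t)\). (If some zone is empty, use any admissible scheme.) The empirical law of the detectors in each zone converges weakly, almost surely, to the uniform law on that zone. So with probability tending to one, (\ref{strict}) also holds for the empirical laws, which implies (\ref{ach}) with \(x=V^*\). Finally let \(\epsilon\) tend to zero sufficiently slowly with \(n\). \qed

\subsection*{Repeated use of a zone}
The next lemma is the main estimate. We condition on the failure of one poll from each zone. Under the conditional law, the reciprocal of each failure probability has a small mean, and this controls all further polls at once.

\begin{Lemma}\label{key}
Let \(mp<1\), and let \(g_1,\ldots,g_m:S\to[0,1]\) each have integral \(p\). If \(k_1,\ldots,k_m\) are positive integers with sum \(k\), then
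\begin{equation}\label{keybd}
\int_S\prod_{\ell=1}^m(1-g_\ell)^{k_\ell}\ge(1-mp)\left(\frac{1-mp}{1-(m-1)p}\right)^{k-m}=w_k(m).
\end{equation}
If \(k_m\ge2\) and equality holds, then there is a partition \(E_1,\ldots,E_m\) of \(S\) such that, almost everywhere,
\begin{equation}\label{part}
g_\ell=\ind_{E_\ell}\quad(\ell<m),\qquad g_m=\frac{p}{1-(m-1)p}\ind_{E_m}.
\end{equation}
\end{Lemma}

\noindent\emph{Proof of Lemma~\ref{key}}: Let \(Q=\prod_\ell(1-g_\ell)\) and \(B=\int Q\). We have \(Q\ge1-\sum_\ell g_\ell\), with equality only where at most one \(g_\ell\) is nonzero. Thus \(B\ge1-mp>0\).

Let \(\mathbb E_Q\) denote expectation under the density \(Q/B\). Under this law every \(g_\ell\) is almost surely less than one. Since \(Q\le1-g_\ell\),
\[\mathbb E_Q\frac1{1-g_\ell}=1+\frac1B\int_{\{Q>0\}}\frac{Qg_\ell}{1-g_\ell}\le1+\frac pB.\]
By concavity of the logarithm,
\begin{equation}\label{logbd}
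\mathbb E_Q\log\frac1{1-g_\ell}\le\log\left(1+\frac pB\right).
\end{equation}
By convexity of the exponential, the left side of (\ref{keybd}) is therefore
\[B\,\mathbb E_Q\prod_\ell(1-g_\ell)^{k_\ell-1}
\ge B\exp\left(-\sum_\ell(k_\ell-1)\mathbb E_Q\log\frac1{1-g_\ell}\right)
\ge B\left(\frac B{B+p}\right)^{k-m}.\]
The last expression is strictly increasing in \(B\), and (\ref{keybd}) follows.

Suppose that \(k_m\ge2\) and equality holds. Then \(B=1-mp\), so almost everywhere at most one \(g_\ell\) is nonzero. Also (\ref{logbd}) is an equality for \(\ell=m\), so \(g_m=p/(B+p)\) almost everywhere on \(E_m:=\{Q>0\}\). The other \(g_\ell\) then vanish on \(E_m\), and \(Q=B/(B+p)\) there. Hence \(E_m\) has area \(B+p\) and carries the whole integral of \(g_m\). Outside \(E_m\) we have \(Q=0\) and \(g_m=0\), so exactly one of \(g_1,\ldots,g_{m-1}\) equals one and the rest vanish. This is (\ref{part}). \qed

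\subsection*{Unreliable polls}
The following estimate concerns a single position of the source. Comparison with a geometric sequence is familiar from the entropy bound for guessing of Massey (1994).

\begin{Lemma}\label{ent}
Let \(h_1,h_2,\ldots\in[0,1]\), let \(R_k=\prod_{t\le k}(1-h_t)\), and suppose that \(T=\sum_{k\ge0}R_k\) is finite. With \(y=-\log(1-p)\),
\[y(T-1)+\sum_{k\ge1}h_k(1-p)^{k-1}\ge2-\sup_kh_kc(h_k).\]
\end{Lemma}

\noindent\emph{Proof of Lemma~\ref{ent}}: The numbers \(q_k=R_{k-1}h_k\) form a probability distribution with mean \(T\). For each \(k\) with \(q_k>0\), apply \(z\ge1+\log z\) to \(z=(1-p)^{k-1}/R_{k-1}\). Multiplying by \(q_k\) and summing gives
\[\sum_{k\ge1}h_k(1-p)^{k-1}\ge1-y(T-1)+\sum_{k:\,q_k>0}q_k\sum_{t<k}\log\frac1{1-h_t}.\]
We have \(\sum_{k>t}q_k=R_{t-1}(1-h_t)\). With the convention \(0\log(1/0)=0\), the double sum therefore equals
\[\sum_tR_{t-1}(1-h_t)\log\frac1{1-h_t}=\sum_tq_t\big(1-h_tc(h_t)\big),\]
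by (\ref{cdef}). This is at least \(1-\sup_th_tc(h_t)\). \qed

\section{Proof of Theorem~\ref{main}}\label{pf1}

\emph{Proof of \((a)\)}: Fix a plan and \(k\ge1\), and let \(m\le L\) be the number of distinct values among \(\sigma(1),\ldots,\sigma(k)\). Each factor in (\ref{wdef}) is nonincreasing in \(L\), so Lemma~\ref{key} gives
\begin{equation}\label{ukbd}
u_k\ge w_k(m)\ge w_k(L).
\end{equation}
Put \(A=1-(L-1)p\). Then \(w_k(L)=1-kp\) for \(k\le L\), and \(w_k(L)=A(1-p/A)^{k-L+1}\) for \(k\ge L-1\). Hence
\[\sum_{k\ge0}w_k(L)=\sum_{k=0}^{L-2}(1-kp)+\frac{A^2}p=\frac1p-(L-1)+\binom L2p.\]
Both assertions now follow from Lemma~\ref{red}.

\medskip\noindent\emph{Proof of \((b)\)}: Suppose that equality holds in (\ref{mainbd}), and take a minimizing plan. By (\ref{ukbd}), we have \(u_k=w_k(L)\) for every \(k\). Since \(w_{L+1}(m)>w_{L+1}(L)\) for \(m<L\), all \(L\) values occur among \(\sigma(1),\ldots,\sigma(L+1)\). Relabel so that the repeated value is \(L\). Lemma~\ref{key} then gives (\ref{part}) with \(m=L\).

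For \(j<L\), since \(0\le f\le1\), Fubini's theorem gives
\[\int\!\!\int_S|f(s-z)-\ind_{E_j}(s)|\,ds\,\nu_j(dz)=\int_{E_j}(1-g_j)+\int_{S\setminus E_j}g_j=0.\]
So there is a point \(z_j\) with \(f(\cdot-z_j)=\ind_{E_j}\) almost everywhere. As \(L\ge2\), it follows that \(f=\ind_K\) almost everywhere for some \(K\), and that \(E_j=K+z_j\) up to null sets. Now (\ref{tile}) holds with \(\mu=(A/p)\nu_L\).

Conversely, assume \(f=\ind_K\) almost everywhere and (\ref{tile}). The sets \(K+z_j\) are disjoint up to null sets, and \(\ind_K*\mu\) is the indicator of the complement of their union. Integrating gives \(\mu(S)=A/p\). Take
\begin{equation}\label{plan}
\nu_j=\delta_{z_j}\quad(j<L),\qquad\nu_L=\frac pA\mu,\qquad\sigma(t)=\min(t,L).
\end{equation}
The first \(L-1\) polls detect every source in the union. The remaining set has area \(A\), and each later poll detects a source in it with probability \(p/A\). Thus \(u_k=w_k(L)\) for all \(k\).

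\medskip\noindent\emph{Proof of \((c)\)}: Let \(N=1/p\), and let \(K+z_1,\ldots,K+z_N\) tile \(S\). Then (\ref{tile}) holds with \(\mu=\sum_{j=L}^N\delta_{z_j}\), and the plan (\ref{plan}) attains the bound. This includes the case \(L=1\).

For \(0<\eta<\frac12\), the profile \(f_\eta=(1-\eta)\ind_K+\eta p\) has mean \(p\) and takes two values, both in \((0,1)\). Follow (\ref{plan}) for \(J\) slots, and afterwards use \(\nu_1,\ldots,\nu_L\) in cyclic order. For almost every \(s\), each cycle succeeds with probability at least \(p/2\). Writing \(u_k^\eta\) for the value of \(u_k\) under \(f_\eta\), we get
\[T_{cap}(f_\eta,L)\le\sum_{k<J}u_k^\eta+\frac{2L}p\,u_J^\eta.\]
As \(\eta\to0\), we have \(u_k^\eta\to w_k(L)\) for \(k\le J\). Letting \(J\to\infty\) afterwards completes the proof. \qed

\section{Proof of Theorem~\ref{weak}}\label{pf2}

\emph{Proof of \((a)\)}: Take a minimizing plan. Let \(T(s)\) be its expected detection time for a source at \(s\), so that \(\int T(s)\,ds=V<\infty\). The weights
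\[\theta_\ell=p\sum_{k:\,\sigma(k)=\ell}(1-p)^{k-1}\]
sum to one, so we may assume that \(\theta_L\ge1/L\). Put \(W=p^{-1}\sum_\ell\theta_\ell g_\ell\), which has integral one, and let \(y=-\log(1-p)\). We claim that for almost every \(s\),
\begin{equation}\label{point}
y(T(s)-1)+W(s)\ge2-c(a)\sum_{\ell<L}g_\ell(s)-\left(\tfrac12+Lp\right)g_L(s).
\end{equation}
If \(g_L(s)>2Lp\), then \(W(s)>2\) and (\ref{point}) is immediate. Otherwise convexity gives \(c(g_L(s))\le\frac12(1+g_L(s))\le\frac12+Lp\), while \(c(g_\ell(s))\le c(a)\) for all \(\ell\). Apply Lemma~\ref{ent} with \(h_k=g_{\sigma(k)}(s)\), and bound the supremum by the sum over \(\ell\). This proves (\ref{point}).

Integrating (\ref{point}), we obtain
\[y(V-1)\ge1-\frac p2-p\big((L-1)c(a)+Lp\big).\]
By (\ref{cdef}), \(1-p/2\ge1-pc(p)=y(1-p)/p\). Dividing by \(y\) and using \(p\le y\) proves \((a)\).

\medskip\noindent\emph{Proof of \((b)\)}: Here \(p=a/N\). By \((a)\), it suffices to construct a plan with the stated saving. Let \(K+z_1,\ldots,K+z_N\) be the tiles. Take \(\nu_j=\delta_{z_j}\) for \(j<L\), and let \(\nu_L\) be uniform on \(\{z_L,\ldots,z_N\}\). Put
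\[\gamma=\frac{L-1}N,\qquad\beta=\frac a{N-L+1}.\]
The functions \(g_\ell\) have disjoint supports, up to null sets. So the first success occurs at the \((i+1)\)th use of \(\nu_\ell\) with probability \(p(1-a)^i\) if \(\ell<L\), and with probability \(p(1-\beta)^i\) if \(\ell=L\). Following Blackwell's rule, choose \(\sigma\) so that the positive ones among these probabilities occur in nonincreasing order \(q_1\ge q_2\ge\cdots\).

For \(0<u\le1\) and \(0<x<1\), define
\[H_u(x)=u\cdot\#\{i\ge0:(1-u)^i>x\},\qquad H_0(x)=\log(1/x).\]
Then \(p\cdot\#\{k:q_k>px\}=\gamma H_a(x)+(1-\gamma)H_\beta(x)\). With norms taken in \(L^2(0,1)\), it follows that
\[2V-1=\sum_k(2k-1)q_k=\sum_{k,l}\min(q_k,q_l)=\frac1p\|\gamma H_a+(1-\gamma)H_\beta\|^2.\]
We have \(\|H_u\|^2=u^2\sum_i(2i+1)(1-u)^i=2-u\), and \(\gamma a+(1-\gamma)\beta=Lp\). The squared norm above is thus \(2-Lp-\gamma(1-\gamma)\|H_a-H_\beta\|^2\), and so
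\begin{equation}\label{sav}
\frac1p-V=(L-1)\left(\frac12+\frac{1-\gamma}{2a}\|H_a-H_\beta\|^2\right).
\end{equation}

Under our assumptions \(\gamma\to0\) and \(\beta\to0\). The function \(H_\beta\) differs by at most \(\beta\) from \(\beta H_0/\log\frac1{1-\beta}\), so \(H_\beta\to H_0\) in \(L^2\). Finally, \(\|H_0\|^2=2\) and
\[\langle H_a,H_0\rangle=a\sum_{i\ge0}\int_0^{(1-a)^i}\log\frac1x\,dx=1+\frac{1-a}a\log\frac1{1-a}=2-ac(a).\]
Hence \(\|H_a-H_0\|^2=2ac(a)-a\), and the last factor in (\ref{sav}) tends to \(c(a)\).

\medskip\noindent\emph{Proof of \((c)\)}: Cut \(S\) into \(L\) equal vertical strips, let \(\nu_\ell\) be uniform on strip \(\ell\), and use the strips in cyclic order. Then \(\sum_\ell g_\ell(s)=Lp\) for every \(s\). A full cycle therefore fails with probability at most \(e^{-Lp}\le1/(1+Lp)\), and so \(T(s)\le1/p+L\) for every \(s\).

If \(s\) lies in strip \(\ell\) at distance more than \(\rho\) from its boundary, then \(g_\ell(s)=Lp\) and the other \(g_j(s)\) vanish. In this case \(T(s)=1/p-L+\ell\), and the average of this over \(\ell\) is \(1/p-(L-1)/2\). The remaining points have area at most \(2\rho L\). Thus
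\[V\le\frac1p-\frac{L-1}2+2\rho L\cdot\frac{3L-1}2,\]
which proves \((c)\). \qed

\section{Proof of Theorem~\ref{mem}}\label{pf3}

In Lemma~\ref{key} we weighted the source by the probability that one poll from each zone fails. Here we use one poll from each edge of a random spanning tree on the states. Such a tree has only \(M-1\) edges.

Define the \(M\times M\) matrices
\[C^0_{ij}=\sum_d\varphi_i(d,j),\qquad C_{ij}(s)=\sum_d\varphi_i(d,j)\big(1-f(s-\omega_d)\big),\]
and let \(F_i(s)=1-\sum_jC_{ij}(s)\). Then
\begin{equation}\label{means}
0\le C_{ij}(s)\le C^0_{ij},\qquad\int_SC_{ij}=(1-p)C^0_{ij},\qquad\int_SF_i=p.
\end{equation}
Regarding \(\alpha\) as a row vector, and writing \(\mathbf e\) for the column of ones, we have \(\mathbb P(T_{det}>k\mid s)=\alpha C(s)^k\mathbf e\). Note that \(p/A<1\). For \(0\le\lambda<p/A\), put
\[U(s)=\sum_{k\ge0}\frac{\alpha C(s)^k\mathbf e}{(1-\lambda)^{k+1}}=\int_0^\infty e^{\lambda t}\,\alpha e^{t(C(s)-I)}\mathbf e\,dt.\]
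We show that
\begin{equation}\label{gen}
\sum_{k\ge0}\frac{\mathbb P(T_{det}>k)}{(1-\lambda)^{k+1}}=\int_SU\ge\frac{A^2}{p-\lambda A}.
\end{equation}
Taking \(\lambda=0\) gives the bound on the mean in (\ref{membd}). Letting \(\lambda\uparrow p/A\) shows that the series diverges at \(\lambda=p/A\), which gives the bound on the decay rate.

\medskip\noindent\emph{Proof of (\ref{gen})}: Fix \(s\) and \(\kappa>0\). The matrix \(G=C(s)-I+\mathrm{diag}(F(s))\) has nonnegative off-diagonal entries and zero row sums. Let \((X_t)\) be the continuous time Markov chain with generator \(G\) and initial law \(\alpha\). By the Feynman--Kac formula,
\[U(s)=\int_0^\infty\mathbb E\exp\left(-\int_0^t\big(F_{X_v}(s)-\lambda\big)\,dv\right)dt.\]
Use the tangent line inequality \(e^{-z}\ge e^{-\kappa t}(1+\kappa t-z)\) and integrate over \(t\). This gives
\begin{equation}\label{tangent}
U(s)\ge\frac2\kappa+\frac\lambda{\kappa^2}-\frac1{\kappa^2}\sum_i\pi_i(s)F_i(s),
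\end{equation}
where
\[\pi(s)=\int_0^\infty\kappa e^{-\kappa t}\alpha e^{tG}\,dt=\kappa\alpha(\kappa I-G)^{-1}.\]
The vector \(\pi(s)\) is the unique solution of \(\pi G+\kappa(\alpha-\pi)=0\). It is therefore the unique stationary law of the chain with jump rates \(C_{ij}(s)+\kappa\alpha_j\), \(i\ne j\).

Let \(\mathcal T_i\) be the set of spanning trees on \(\{1,\ldots,M\}\) with all edges directed towards \(i\), and put
\[\tau_i(s)=\sum_{\Gamma\in\mathcal T_i}\ \prod_{(j,l)\in\Gamma}\big(C_{jl}(s)+\kappa\alpha_l\big),\qquad\tau(s)=\sum_i\tau_i(s).\]
The Markov chain tree theorem (see Anantharam and Tsoucas (1989)) states that the vector \((\tau_i(s))\) solves the balance equations of this chain. That statement is a polynomial identity in the rates, so it does not require irreducibility. The star directed to a state \(l\) with \(\alpha_l>0\) shows that \(\tau(s)>0\). Hence \(\pi_i(s)=\tau_i(s)/\tau(s)\).

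Define \(\tau_i^0\) and \(\tau^0\) in the same way, with \(C^0\) in place of \(C(s)\), and let \(Q(s)=\tau(s)/\tau^0\). By (\ref{means}), we have \(\tau_i(s)\le\tau_i^0\). Thus \(0<Q\le1\) and
\begin{equation}\label{q1}
\int_SQ\sum_i\pi_iF_i=\sum_i\int_S\frac{\tau_i}{\tau^0}F_i\le\sum_i\frac{\tau_i^0}{\tau^0}\,p=p.
\end{equation}
Next, consider a tree that has positive weight in \(\tau^0\). Its weight in \(\tau(s)\), divided by its weight in \(\tau^0\), is a product of \(M-1\) factors. By (\ref{means}), each factor lies in \([0,1]\) and has integral at least \(1-p\). The product therefore has integral at least \(1-(M-1)p\). Summing over trees gives
\begin{equation}\label{q2}
\int_SQ\ge A.
\end{equation}

Multiply (\ref{tangent}) by \(Q(s)\) and integrate. Since \(U\ge QU\), the estimates (\ref{q1}) and (\ref{q2}) give
\[\int_SU\ge\frac{2A}\kappa-\frac{p-\lambda A}{\kappa^2}.\]
The choice \(\kappa=(p-\lambda A)/A\) proves (\ref{gen}).

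\medskip
For the last assertion of the theorem, let \(N=1/p\), let the rectangles \(K+z_1,\ldots,K+z_N\) tile \(S\), take \(f=\ind_K\), and place detectors at \(z_1,\ldots,z_N\). The scheme starts in state \(1\). In a state \(j<M\), it polls the detector at \(z_j\) and moves to state \(j+1\). In state \(M\), it polls a uniformly chosen detector among those at \(z_M,\ldots,z_N\) and stays in state \(M\). This realizes the plan (\ref{plan}) with \(L=M\). Hence \(\mathbb P(T_{det}>k)=w_k(M)\) for all \(k\), which gives the stated mean and decay rate. \qed

\begin{thebibliography}{99}
\bibitem{AT} V. Anantharam and P. Tsoucas (1989). A proof of the Markov chain tree theorem. \emph{Statistics and Probability Letters} \textbf{8}, 189--192.
\bibitem{CLG} J. Clarkson, K. Y. Lin and K. D. Glazebrook (2023). A classical search game in discrete locations. \emph{Mathematics of Operations Research} \textbf{48}.
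\bibitem{G} G. Ganesan (2017). Randomized detection and detection capacity of multidetector networks. arXiv:1704.04600.
\bibitem{KLM} M. N. Kolountzakis, N. Lev and M. Matolcsi (2023). Spectral sets and weak tiling. \emph{Sampling Theory, Signal Processing, and Data Analysis} \textbf{21}.
\bibitem{K} B. O. Koopman (1956). The theory of search II: Target detection. \emph{Operations Research} \textbf{4}, 503--531.
\bibitem{LM} N. Lev and M. Matolcsi (2022). The Fuglede conjecture for convex domains is true in all dimensions. \emph{Acta Mathematica} \textbf{228}, 385--420.
\bibitem{Mas} J. L. Massey (1994). Guessing and entropy. \emph{Proceedings of the IEEE International Symposium on Information Theory}, 204.
\bibitem{Mat} D. Matula (1964). A periodic optimal search. \emph{American Mathematical Monthly} \textbf{71}, 15--21.
\bibitem{Mer} N. Merhav (2020). Guessing individual sequences: generating randomized guesses using finite-state machines. \emph{IEEE Transactions on Information Theory} \textbf{66}.
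\bibitem{S} S. Salamatian, W. Huleihel, A. Beirami, A. Cohen and M. M\'edard (2019). Why botnets work: distributed brute-force attacks need no synchronization. \emph{IEEE Transactions on Information Forensics and Security} \textbf{14}.
\end{thebibliography}

\end{document}
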